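# The Cost of Eliciting Approximately Correct Answers to Multiple-Choice Questions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a multiple-choice question about a random event admits no strictly truthful payment, a principal may ask a more detailed question and infer the answer. Lambert and Shoham showed that this is always possible for polyhedral answers, but their construction can produce exponentially many choices. We show that a nearly exponential increase is unavoidable in the worst case, and we determine how far it can be reduced by tolerating error.

We consider questions with $m$ possibly overlapping answers. Each answer asserts that two given random variables with values in $[-1,1]$ have nonnegative means, and is accepted when both means are at least $-\varepsilon$. Let $s=\min\{m,\varepsilon^{-2}\}$. For all large $s$, we construct such a question for which every truthful menu needs $\exp(\Omega(s/\log^5 s))$ choices. The bound persists if the menu is random and may fail with probability $1/3$. Conversely, every such question, over any finite set of outcomes, has a random menu with $\exp(O(s\log^2 m))$ choices that succeeds with probability $2/3$ for each belief of the expert. If each answer concerns one mean instead of two, $m$ choices suffice with no error.

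**Categories and Subject Descriptors:** J.4 [Social and Behavioral Sciences]: Economics

**General Terms:** Economics, Theory

**Keywords:** Elicitation, implied questionnaires, lower bounds, log-concavity

## 1. INTRODUCTION

Suppose a principal hands an expert a list of statements about a future event and asks for one that is true. The list might read *"On average, (a) stock X returns at least as much as stock Y, (b) Y at least as much as Z, or (c) Z at least as much as X."* After observing the outcome, the principal pays the expert, and she would like every choice that maximizes his expected payment to be correct.

Lambert and Shoham [13] showed that such payments exist exactly when the answers form a power diagram in the simplex of distributions. The question above, adapted from their paper, fails the test. Its answers are convex, but they overlap, in violation of what those authors call the thin intersection condition. They also offer a remedy. By their Theorem 6.1, a polyhedral question is implied by an implementable one, obtained by cutting the simplex along every hyperplane that bounds an answer.

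This remedy can turn $m$ answers into exponentially many, and it often looks wasteful. In our example it is enough to ask which stock has the largest mean, a question with three answers. One might hope that overlaps are always this cheap to remove, at least if the statements are simple and the principal accepts one that is nearly true.

We show that the hope is justified when each statement is a single linear inequality, and fails for two. Statements with two inequalities are common: *"x is a median of X"* and *"the probability of rain is between 25% and 75%"* both have this form. For questions made of $m$ such statements, with tolerance $\varepsilon$, we prove that the logarithm of the worst-case number of choices is

$$\min\{m,\ \varepsilon^{-2}\}$$

up to factors polylogarithmic in $m$. Here the principal may randomize and fail with probability $1/3$. For a deterministic principal the lower bound is the same, and the upper bound holds with a factor logarithmic in the number of outcomes.

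Thus the exponent in the construction of Lambert and Shoham is optimal up to logarithmic factors, and remains so for tolerances almost as large as $1/\sqrt m$. The lower bound is a bound on information: to obtain an answer that takes $\log m$ bits to write down, the principal may have to learn nearly $m$ bits about the expert's belief.

Earlier work on indirect elicitation mostly counts real parameters, as in Lambert, Pennock and Shoham [12] and Frongillo and Kash [6], or trades parameters against observations, as in Casalaina-Martin et al. [5]. Brandenburg, Grillo and Hertrich [4] study the related problem of writing a piecewise linear function as a difference of convex ones with few pieces. Recursively refined power diagrams, which correspond to dynamic questionnaires, appear in Jaume and Rote [10] and Whitmeyer [16]. These works do not bound the number of choices needed at a given tolerance.

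Our lower bound draws on communication complexity. The question encodes the search for a violated parity constraint in a graph, known as the Tseitin search problem. Göös and Pitassi [7] proved a nearly linear communication bound for a version of that problem, building on Huynh and Nordström [8] and Raz and Wigderson [15]. From this line of work we take the idea of creating additional violations along random paths. We divide information among coordinates as in Bar-Yossef et al. [3]. These results do not apply directly, because they rest on the rectangle structure of protocols, which a menu lacks. The new ingredient is Lemma 4.3, which puts convexity in its place.

Sections 2 and 3 give the model and notation. Section 4 proves the lower bound and Section 5 the upper bounds. Section 6 extends the lower bound to other ways of asking.

## 2. MODEL

An event has a finite set $\Omega$ of $n$ outcomes, and a risk-neutral expert knows its distribution $P\in\Delta(\Omega)$. As in [13], a *question* $\Upsilon$ assigns to each answer $a$ in a finite set $\mathcal A$ the set $\Upsilon(a)$ of distributions under which $a$ is correct. These sets cover $\Delta(\Omega)$, and none contains another.

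*Definition 1.* A question of *width* $r$ is one given by random variables $X_{a,1},\dots,X_{a,r}:\Omega\to[-1,1]$, with

$$\Upsilon(a)=\{P:\ \mathbb E_P X_{a,i}\ge0\text{ for all }i\}.$$

The answer $a$ is *$\varepsilon$-correct* under $P$ if $\mathbb E_P X_{a,i}\ge-\varepsilon$ for all $i$.

An answer that is correct for some distribution within total variation distance $\varepsilon/2$ of $P$ is $\varepsilon$-correct under $P$. Our lower bound therefore covers that notion of tolerance too.

*Definition 2.* A *menu* consists of a finite set $\mathcal B$ of reports, a payoff $\Pi:\mathcal B\times\Omega\to\mathbb R$, and a label in $\mathcal A$ for each report. Its *size* is $|\mathcal B|$. It *succeeds at $P$ with tolerance $\varepsilon$* if every report maximizing $\mathbb E_P\Pi(b,\omega)$ has an $\varepsilon$-correct label.

A directly implementable question that implies $\Upsilon$, in the sense of [13], gives a menu that succeeds everywhere with tolerance zero. Conversely, such a menu gives such a question once we delete, one at a time, reports that are never uniquely optimal.

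The principal may also draw the menu at random and show it to the expert.

*Definition 3.* $N(m,\varepsilon)$ is the least $N$ with the following property. Every question of width two with at most $m$ answers, over any finite $\Omega$, has a random menu of size at most $N$ that, for each $P$, succeeds at $P$ with tolerance $\varepsilon$ with probability at least $2/3$.

The lower bound uses only one feature of menus, which we now isolate.

*Definition 4.* A *log-concave response rule* is a finite family $(\varphi_b)_{b\in\mathcal B}$ of log-concave Borel functions $\Delta(\Omega)\to[0,1]$ with sum one, together with a label for each $b$. An expert with belief $P$ reports $b$ with probability $\varphi_b(P)$.

Every menu gives such a rule. Order the reports and let the expert choose the first optimal one. The beliefs leading to a given report are then defined by weak and strict linear inequalities, and the indicator of a convex set is log-concave.

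## 3. NOTATION

Logarithms are natural, $x_+=\max\{x,0\}$, and $I(\cdot\,;\cdot)$ denotes mutual information. For a random vector $h$ we write $\operatorname{Var}h=\mathbb E\|h-\mathbb Eh\|_2^2$. For probability vectors $p,q$, with square roots taken coordinatewise, we use the standard inequalities

$$\|p-q\|_1\le2\|\sqrt p-\sqrt q\|_2,\qquad \|\sqrt p-\sqrt q\|_2^2\le \mathrm{KL}(p\,\|\,q).\tag{1}$$

A function $f\ge0$ is *log-concave* if $f(\alpha x+(1-\alpha)y)\ge f(x)^\alpha f(y)^{1-\alpha}$ for $0<\alpha<1$. Prékopa's theorem [14] states that if $f(x,y)$ is log-concave on $\mathbb R^p\times\mathbb R^q$, then $x\mapsto\int f(x,y)\,dy$ is log-concave. All unspecified constants are absolute.

## 4. THE LOWER BOUND

Our main result exhibits a question, and a prior over beliefs, for which any successful rule reveals a great deal about the belief.

**THEOREM 4.1.** *There are constants $c,C>0$ such that, for every large integer $d$, there exist*

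- *a question of width two with at most $Cd^42^d$ answers and at most $Cd2^d$ outcomes,*
- *a tolerance $\varepsilon_d\ge c\,2^{-d/2}/d$, and*
- *a prior $\pi$ on $\Delta(\Omega)$,*

*with the following property. Let $P\sim\pi$, and let $B$ be the report of a log-concave response rule. If the label of $B$ is $\varepsilon_d$-correct with probability at least $2/3$, then*

$$\log|\mathcal B|\ \ge\ I(P;B)\ \ge\ c\,2^d/d .$$

We first show that a rule which reveals little cannot notice when a few random coordinates are replaced by their means. We then build a question whose answers depend on which coordinates have been replaced.

### 4.1 Freezing coordinates

Let $\delta=10^{-7}$, and consider two thin rectangles in the plane, which we call the *arms*:

$$R_1=[0,4]\times[-\delta,\delta],\qquad R_2=[-\delta,\delta]\times[0,4].$$

Draw a uniform sign $D$, then draw $Z$ uniformly from $R_1$ if $D=1$ and from $R_2$ if $D=-1$. Let $\mu$ be the law of $Z$. Its mean is $o=(1,1)$, which lies on neither arm. The arms overlap in a square of probability $\delta/8$.

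Let $(Z_j,D_j)$, $1\le j\le k$, be independent copies of this pair. From now on $Z$ and $D$ denote the full vectors, and $Z_T,D_T$ their restrictions to a set $T$ of indices.

Because the arms overlap, a function that is nearly constant on each product of arms is nearly constant overall. This is an instance of the tensorization of maximal correlation [17], and we include the short proof.

**LEMMA 4.1.** *For every $T$ and every bounded measurable vector-valued $h=h(Z_T)$,*

$$\operatorname{Var}h\le(8/\delta)\,\mathbb E\operatorname{Var}(h\mid D_T).$$

PROOF. It suffices to treat scalar $h$. The variable $\theta_j=\mathbb E[D_j\mid Z_j]$ has mean zero and second moment $1-\delta/8$. For $U\subseteq T$, put $\theta_U=\prod_{j\in U}\theta_j$. These variables are orthogonal, and $\mathbb E\theta_U^2\le1-\delta/8$ when $U\ne\emptyset$.

The Fourier coefficients of $\mathbb E[h\mid D_T]$ are $\mathbb E[h\prod_{j\in U}D_j]=\mathbb E[h\theta_U]$. By Parseval's identity and Bessel's inequality,

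$$\operatorname{Var}\mathbb E[h\mid D_T]=\sum_{U\ne\emptyset}(\mathbb E[h\theta_U])^2\le(1-\delta/8)\operatorname{Var}h .$$

The law of total variance finishes the proof. □

Next, a log-concave function that is nearly constant on the arms cannot be much smaller at the mean, whatever the dimension.

**LEMMA 4.2.** *There is a constant $\beta>0$ such that, for every nonempty $T$ and every bounded log-concave Borel function $\psi$ on $(\mathbb R^2)^T$, with $\bar\psi=\mathbb E\psi(Z_T)$,*

$$\big(\bar\psi-\psi(o,\dots,o)\big)_+\le\beta^{-1}\,\mathbb E|\psi(Z_T)-\bar\psi| .$$

PROOF. The law $\mu$ has bounded support and nonsingular covariance. So there is a constant $\kappa$ such that every linear function of $Z_j-o$ has fourth moment at most $\kappa$ times its squared variance.

Let $S$ be a nonzero linear function of $(Z_j-o)_{j\in T}$. By independence, $\mathbb ES^4\le(\kappa+3)(\mathbb ES^2)^2$. The inequalities of Hölder and Cauchy–Schwarz give

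$$\frac{\mathbb ES^2}{\kappa+3}\le\frac{(\mathbb ES^2)^3}{\mathbb ES^4}\le(\mathbb E|S|)^2=4(\mathbb ES_+)^2\le4\,\mathbb ES^2\,\Pr[S>0].$$

Hence $\Pr[S>0]\ge\beta$, where $\beta=1/(4\kappa+12)$.

The set $\{\psi>\psi(o,\dots,o)\}$ is convex and omits $(o,\dots,o)$, so it lies in $\{S\le0\}$ for some such $S$. Thus $\psi(Z_T)\le\psi(o,\dots,o)$ with probability at least $\beta$, which implies the claim. □

To *freeze* a set $T$ is to replace $Z_j$ by $o$ for every $j\in T$. We write $Z^T$ for the result.

**LEMMA 4.3.** *Let $(\varphi_b)_{b\in\mathcal B}$ be finitely many log-concave Borel functions on $(\mathbb R^2)^k$ with sum at most one. Given $(Z,D)$, let $B$ equal $b$ with probability $\varphi_b(Z)$, and a symbol $\bot$ with the remaining probability. Define*

$$\Lambda(T)=\sum_{b\in\mathcal B}\big(\mathbb E\varphi_b(Z)-\mathbb E\varphi_b(Z^T)\big)_+ .$$

*If a random set $T$ contains each index with probability at most $\rho$, then*

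$$\mathbb E_T\Lambda(T)\le C_0\sqrt{\rho\,I(Z;B)},\qquad C_0=8/(\beta\sqrt\delta).$$

PROOF. STEP 1. Fix a nonempty $T$, and condition on the values of $D_j$ for $j\notin T$. The coordinates outside $T$ are then uniform on a box. Let $\psi_b(x)$ be the average of $\varphi_b$ over that box, with the coordinates in $T$ set to $x$. By Prékopa's theorem, $\psi_b$ is log-concave.

Append $\psi_\bot=1-\sum_b\psi_b$ to obtain a probability vector $\psi(x)$. Put $h=\sqrt{\psi(Z_T)}$, and let $Z'_T$ be an independent copy of $Z_T$. By Lemma 4.2, Jensen's inequality and (1),

$$\sum_{b\in\mathcal B}\big(\bar\psi_b-\psi_b(o,\dots,o)\big)_+\le\beta^{-1}\mathbb E\|\psi(Z_T)-\psi(Z'_T)\|_1\le2\beta^{-1}\sqrt{2\operatorname{Var}h}.$$

The conditional mean minimizes squared error, so (1) also gives

$$\mathbb E\operatorname{Var}(h\mid D_T)\le\mathbb E\Big\|h-\sqrt{\mathbb E[\psi(Z_T)\mid D_T]}\Big\|_2^2\le I(Z_T;B\mid D_T).$$

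Combine these bounds using Lemma 4.1, and average over the signs outside $T$. As $x_+$ is convex and $\sqrt x$ is concave, we obtain

$$\Lambda(T)\le C_0\sqrt{I(Z_T;B\mid D)}.\tag{2}$$

This also holds when $T$ is empty.

STEP 2. Let $I_j=I(Z_j;B\mid D,Z_1,\dots,Z_{j-1})$. Given $D$ the coordinates are independent, so conditioning on more of the other coordinates can only increase the information between $Z_j$ and $B$. The chain rule therefore yields

$$I(Z_T;B\mid D)\le\sum_{j\in T}I_j,\qquad \sum_{j=1}^kI_j=I(Z;B\mid D)\le I(Z;B).$$

So $\mathbb E_T\,I(Z_T;B\mid D)\le\rho\,I(Z;B)$, and the lemma follows from (2) by Jensen's inequality. □

### 4.2 The question

We use the de Bruijn graph. Its vertices are the binary words of length $d$. Its edges are the binary words of length $d+1$, each joining its prefix to its suffix. A vertex meets at most four edges.

Let $L=32d$. A *level vector* $t$ assigns a level $t_e\in\{0,\dots,L-1\}$ to each edge. At each vertex, add up the levels of the incident edges, counting loops twice. The vertex $0^d$ is *defective* if its sum is even, and any other vertex is defective if its sum is odd. The sums have an even total, so some vertex is always defective.

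Levels will be written in unary. Each edge $e$ has *slots* $(e,1),\dots,(e,L-1)$, for a total of $k=(L-1)2^{d+1}$. A *configuration* $z$ places a point $z_j=(z_j^1,z_j^2)$ of the plane in each slot $j$. It *encodes* $t$ if $z_{(e,l)}=o$ for $l\le t_e$ and $z_{(e,l)}\in R_1\cup R_2$ for $l>t_e$.

Informally, the question is *"Name a defective vertex, or a slot whose point is out of place."* The next lemma expresses each answer with two inequalities.

**LEMMA 4.4.** *There is a family of $O(d^42^d)$ pairs $(g_1,g_2)$ of affine functions of $z$, some of which are attached to a vertex, such that:*

1. *every configuration satisfies $g_1,g_2\ge0$ for some pair;*
2. *if $z$ encodes $t$, then $\min\{g_1(z),g_2(z)\}\le-1$ for every pair not attached to a defective vertex of $t$;*
3. *each function has the form $\gamma_0+\sum_{j,i}\gamma_{j,i}(z_j^i-1)$, where $|\gamma_0|+\sum_{j,i}|\gamma_{j,i}|\le K$ for a constant $K$.*

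PROOF. STEP 1: SLOT PAIRS. Let $\Gamma=R_1\cup R_2\cup\{o\}$. The union of the arms meets each horizontal or vertical line in an interval, possibly empty. So from any point $q\notin\Gamma$ there is a horizontal ray and a vertical ray that miss the arms, and one of them also misses $o$. Since $\Gamma$ is compact, a narrow closed wedge around that ray, with apex slightly behind $q$, contains $q$ in its interior and misses $\Gamma$.

By compactness, finitely many such wedges cover the points of $[-1,5]^2$ at sup-distance at least $\delta$ from $\Gamma$. Add four closed half-planes that cover the outside of this square and miss $\Gamma$. Each of these sets has the form $\{g_1\ge0,\,g_2\ge0\}$, and after scaling, $\min\{g_1,g_2\}\le-1$ on $\Gamma$. Apply this fixed list to every slot. The resulting $O(k)$ pairs are attached to no vertex, and satisfy properties 2 and 3.

STEP 2: VERTEX PAIRS. Choose a vertex $y$, and levels $\tau_e$ for its incident edges that make it defective. Let

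$$F=\{(e,\tau_e):\tau_e\ge1\}=\{j_1,\dots,j_r\},\qquad G=\{(e,\tau_e+1):\tau_e\le L-2\}.$$

Both sets have at most four elements. For each map $\sigma:G\to\{1,2\}$, attach to $y$ the pair

$$g_i(z)=1+\sum_{p=1}^r10^p\,(z^i_{j_p}-1)-10^5\sum_{j\in G}z_j^{\sigma(j)},\qquad i=1,2 .$$

There are at most $16L^42^d$ such pairs, and they satisfy property 3.

For property 2, let $z$ encode $t$, and suppose $y$ is not defective under $t$. Then $t_e\ne\tau_e$ for some incident edge. All coordinates of $z$ lie in $[-\delta,4]$.

If $t_e>\tau_e$, some slot of $G$ holds $o$, and

$$g_1(z)\le1+33330-10^5+3\cdot10^5\delta<-1.$$

If $t_e<\tau_e$, some slot of $F$ holds a point of an arm. Let $j_p$ be the last such slot, and choose $i$ with $z^i_{j_p}\le\delta$. The later terms of the first sum vanish, and the earlier ones total less than $10^p/3$. Hence

$$g_i(z)\le1-10^p(2/3-\delta)+4\cdot10^5\delta<-1 .$$

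STEP 3: COVERING. Suppose $z$ satisfies no slot pair. Then each $z_j$ is within $\delta$ of $o$ or of an arm. In the second case, one of its coordinates has absolute value at most $2\delta$.

For every edge $e$, let $\tau_e$ be the length of the longest initial run of slots whose points are within $\delta$ of $o$. Take a defective vertex of $\tau$. The points in its set $F$ are near $o$, and those in $G$ are near an arm. Let $\sigma$ select the small coordinates. Then

$$g_i(z)\ge1-11110\,\delta-8\cdot10^5\delta>0,\qquad i=1,2.\qquad\square$$

We now turn distributions into configurations. Let $\Omega$ be a binary cube whose size $n$ is the least power of two exceeding $2k$. Choose $2k$ distinct nonconstant parity functions $\chi_{j,i}:\Omega\to\{-1,1\}$. Set

$$\eta=\frac1{12\sqrt{k\log n}},\qquad \varepsilon_d=\frac{\eta}{2K},\qquad z(P)_j^i=1+\frac{\mathbb E_P\chi_{j,i}}\eta .$$

To each function $g$ of Lemma 4.4, associate the random variable

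$$X_g=\frac1K\Big(\eta\gamma_0+\sum_{j,i}\gamma_{j,i}\chi_{j,i}\Big).$$

It takes values in $[-1,1]$, and $\mathbb E_PX_g=\eta\,g(z(P))/K$. Each pair thus defines an answer of width two, and these answers cover $\Delta(\Omega)$ by property 1.

Our question is any minimal subfamily that still covers. By minimality, no answer contains another and each has nonempty interior. Thin intersection is therefore the only necessary condition of [13, Proposition 4.1] that it can violate. Since $k=\Theta(d2^d)$, the numbers of answers and outcomes and the tolerance are as stated in Theorem 4.1.

By property 2, whenever $z(P)$ encodes $t$, every $\varepsilon_d$-correct answer is attached to a defective vertex of $t$.

### 4.3 The information bound

The prior will use level vectors with a single defective vertex. We couple two of them, with different defective vertices, so that a little freezing turns both into the same vector. A rule that does not notice the freezing would have to name both vertices at once.

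PROOF OF THEOREM 4.1. STEP 1: THE PRIOR. Let $\mathcal T_y$ be the set of level vectors whose only defective vertex is $y$. For vertices $x,y$, the $d$ subwords of length $d+1$ of the word $xy$ form a walk $W(x,y)$ from $x$ to $y$.

Let $t\oplus W$ be obtained by adding to each level, modulo $L$, the number of times $W$ uses that edge. As $L$ is even, adding $W(x,y)$ maps $\mathcal T_x$ bijectively onto $\mathcal T_y$, and $\mathcal T_y$ onto $\mathcal T_x$. The zero vector lies in $\mathcal T_{0^d}$, so all these sets are nonempty.

For any level vector $t$, let $Z(t)$ be the random configuration that encodes $t$ with independent $\mu$-distributed points in the slots $(e,l)$, $l>t_e$. For a configuration $z$, define

$$P_z(\omega)=\frac1n\Big(1+\eta\sum_{j,i}(z_j^i-1)\chi_{j,i}(\omega)\Big).$$

These numbers sum to one. When they are nonnegative, orthogonality of the parity functions gives $z(P_z)=z$.

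For fixed $t$ and $\omega$, and $z=Z(t)$, the slots contribute independent mean-zero terms in $[-6,6]$ to the sum. Hoeffding's inequality gives

$$\Pr[P_{Z(t)}(\omega)<0]\le\exp\big(-1/(72k\eta^2)\big)=n^{-2}.$$

Now draw a uniform vertex $u$, a uniform $t\in\mathcal T_u$, and $Z=Z(t)$. The event $\mathcal E$ that $P_Z\in\Delta(\Omega)$ has probability at least $1-1/n$. Let $\pi$ be the law of $P_Z$ given $\mathcal E$.

STEP 2: THE RULE. Take a rule as in the theorem. Write $\varphi_b(z)=\varphi_b(P_z)$ if $P_z\in\Delta(\Omega)$, and $\varphi_b(z)=0$ otherwise. These functions are log-concave because $z\mapsto P_z$ is affine. Let $B=\bot$ when $\mathcal E$ fails.

Let $S_y(t)$ be the sum of $\mathbb E\varphi_b(Z(t))$ over the reports whose labels are attached to $y$. Then $\sum_yS_y(t)\le1$ for every level vector $t$. For $(u,t)$ drawn as above, the success of the rule gives

$$\mathbb E\,S_u(t)\ge\tfrac23(1-1/n).\tag{3}$$

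STEP 3: THE COUPLING. Draw independent uniform vertices $u,w,v$, and a uniform $t^0\in\mathcal T_w$. With $W_1=W(u,w)$ and $W_2=W(w,v)$, put

$$t^1=t^0\oplus W_1,\qquad t^2=t^0\oplus W_2,\qquad t^*=t^0\oplus W_1\oplus W_2 .$$

Given $(u,w,v)$, the vector $t^1$ is uniform in $\mathcal T_u$. So $(u,t^1)$ has the law of $(u,t)$ in Step 1 and is independent of $W_2$. Likewise, $(v,t^2)$ has that law and is independent of $W_1$.

Call the draw *good* if $u\ne v$, the $2d$ edges of the two walks are distinct, and none of them has level $L-1$ in $t^0$.

These edges are the subwords of length $d+1$ of the uniform word $uwv$, and any two coincide with probability $2^{-d-1}$. Given the three vertices and the parities of $t^0$, each level is uniform on $L/2$ values. The draw therefore fails to be good with probability at most

$$O(d^22^{-d})+2d\cdot2/L=1/8+o(1).$$

STEP 4: FREEZING. Let

$$T_1=\{(e,t^1_e+1):e\in W_2,\ t^1_e\le L-2\}.$$

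Each edge of $W_2$ is uniformly distributed. So, given $t^1$, a slot belongs to $T_1$ with probability at most $\rho=d/2^{d+1}$. Apply Lemma 4.3 to the random slots of $Z(t^1)$, and write $\Lambda_1$ for the resulting $\Lambda(T_1)$. Define $\Lambda_2$ in the same way from $t^2$ and $W_1$. Averaging over the level vectors gives

$$\mathbb E\Lambda_1,\ \mathbb E\Lambda_2\le C_0\sqrt{\rho J},\qquad\text{where }J=I(Z;B\mid t).$$

For a good draw, freezing $T_1$ in $Z(t^1)$ produces exactly the law of $Z(t^*)$. Hence $S_u(t^1)\le S_u(t^*)+\Lambda_1$, and similarly $S_v(t^2)\le S_v(t^*)+\Lambda_2$. Since $u\ne v$,

$$S_u(t^1)+S_v(t^2)\le1+\Lambda_1+\Lambda_2 .$$

For any other draw the left side is at most $2$. Taking expectations and using (3),

$$\tfrac43(1-1/n)\le1+\tfrac18+o(1)+2C_0\sqrt{\rho J}.$$

For large $d$, this forces $J\ge1/(100C_0^2\rho)$.

Finally, $t$ is a function of $Z$, so $J\le I(Z;B)$. The report is constant outside $\mathcal E$, and $z\mapsto P_z$ is injective. Conditioning on the indicator of $\mathcal E$ thus shows that $I(Z;B)$ is at most $\log2$ plus the information between belief and report under $\pi$. The latter is therefore $\Omega(2^d/d)$, and it is at most $\log|\mathcal B|$. □

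**COROLLARY 4.1.** *If $s=\min\{m,\varepsilon^{-2}\}$ is sufficiently large, then $\log N(m,\varepsilon)=\Omega(s/\log^5s)$. The bound is witnessed by a question with at most $s$ outcomes. (For $\varepsilon=0$ we take $s=m$.)*

PROOF. Take a constant $C'$ such that $C'd^42^d$ bounds the number of answers, the number of outcomes and $\varepsilon_d^{-2}$. Choose the largest $d$ with $C'd^42^d\le s$. Then $\varepsilon\le\varepsilon_d$ and $2^d/d=\Omega(s/\log^5s)$.

If a random menu succeeds at each $P$ with probability at least $2/3$, then one of its realizations succeeds on a set of $\pi$-measure at least $2/3$. Apply Theorem 4.1 to the response rule of that realization. □

## 5. UPPER BOUNDS

### 5.1 One inequality per answer

The width in Theorem 4.1 cannot be reduced.

**PROPOSITION 5.1.** *A question of width one with $m$ answers has a menu of size at most $m$ that succeeds everywhere with tolerance zero.*

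PROOF. For every $P$ we have $\max_a\mathbb E_PX_{a,1}\ge0$. By the minimax theorem, there is a probability vector $(\alpha_a)$ with $\sum_a\alpha_aX_{a,1}(\omega)\ge0$ for all $\omega$. Offer the answers with $\alpha_a>0$, and pay $\alpha_aX_{a,1}$ for $a$. The expected payoffs have a nonnegative sum, so the largest is nonnegative. □

### 5.2 Deterministic menus

A question of width two involves at most $2m$ hyperplanes. The construction in [13, Theorem 6.1] therefore gives an exact menu of size at most $4^m$.

With positive tolerance, the multiplicative weights method (see [2]) gives another bound. The principal proposes an answer, and the expert may bet against one of its inequalities. Each bet leads to a new proposal, and a long sequence of bets loses money on every outcome.

**PROPOSITION 5.2.** *For $0<\varepsilon\le1$, a question of width two with $n$ outcomes has a menu of size at most $2n^{2/\varepsilon^2}$ that succeeds everywhere with tolerance $\varepsilon$.*

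PROOF. We build a binary tree with a payoff $\Pi_\nu:\Omega\to\mathbb R$ at each node, starting from zero at the root. Let $Q_\nu$ be the distribution proportional to $\exp(\varepsilon\Pi_\nu)$. Label $\nu$ with an answer $a$ that is correct under $Q_\nu$. Give its children the payoffs $\Pi_\nu-X_{a,i}-\varepsilon$, for $i=1,2$.

By Hoeffding's lemma, passing to a child multiplies $\sum_\omega\exp(\varepsilon\Pi_\nu(\omega))$ by

$$\mathbb E_{Q_\nu}\exp(-\varepsilon X_{a,i}-\varepsilon^2)\le\exp(-\varepsilon^2/2).$$

At depth $H=\lfloor2\varepsilon^{-2}\log n\rfloor+1$ this sum is below one, so the payoff is negative on every outcome.

Offer the $2^H-1$ nodes of depth less than $H$. An optimal node has nonnegative expected payoff, because the root is offered. If its label were not $\varepsilon$-correct, one of its children would earn strictly more. That child could not have depth $H$, so it would be on the menu, a contradiction. □

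### 5.3 Random menus

The number of outcomes is often enormous, and randomization removes the dependence on it. We multiply the payments by random heavy-tailed weights, so that each term of the expert's expected payoff is dominated by one outcome. These outcomes are independent samples from $P$, and the expert does best by answering the question for their empirical distribution. This use of weights comes from sampling with linear sketches, as in Andoni, Krauthgamer and Onak [1], Jowhari, Sağlam and Tardos [11], and Jayaram and Woodruff [9].

**THEOREM 5.1.** *Let $0<\varepsilon\le1$. A question of width two with $m\ge2$ answers, over any finite $\Omega$, has a random menu of size*

$$\exp\big(O(\varepsilon^{-2}\log m\,\log(m/\varepsilon))\big)$$

*that, for each $P$, succeeds at $P$ with tolerance $\varepsilon$ with probability at least $2/3$.*

PROOF. STEP 1: THE MENU. Let $Y_a(\omega)$ be the pair $(X_{a,1}(\omega),X_{a,2}(\omega))$ rounded up to multiples of $\varepsilon/2$. These pairs lie in a set $\mathcal V$ of size at most $36/\varepsilon^2$. Put

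$$\ell=\lceil8\varepsilon^{-2}\log(20m)\rceil,\qquad q=20\ell,\qquad h=2q^3m|\mathcal V| .$$

For $j\le\ell$, $r\le h^{11}$ and $\omega\in\Omega$, let $w_{j,r}(\omega)$ be a uniform sign divided by a standard exponential variable, all independently.

A report consists of an answer $a$, which is its label, and for each $j\le\ell$ an index $r_j$, a sign $\sigma_j$ and a pair $v_j\in\mathcal V$. We require both coordinates of $\sum_jv_j$ to be nonnegative. The payoff is

$$\sum_{j=1}^\ell\sigma_j\,w_{j,r_j}(\omega)\,\mathbf 1[Y_a(\omega)=v_j].$$

There are at most $m(2h^{11}|\mathcal V|)^\ell$ reports, which is within the stated bound.

STEP 2: FOUR LIKELY EVENTS. Fix $P$, ignore outcomes of probability zero, and let $\xi_{j,r,\omega}=P(\omega)w_{j,r}(\omega)$. For fixed $j$, the numbers $1/|\xi_{j,r,\omega}|$ are independent exponential times with rates $P(\omega)$, and their total rate is $h^{11}$.

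Let $M_j$ and $M_j'$ be the largest and second largest of the $|\xi_{j,r,\omega}|$, and let $\omega_j$ be the outcome attaining $M_j$. Then $\omega_1,\dots,\omega_\ell$ are independent with law $P$. Call a term $\xi$ *large* if $|\xi|>h^6$, and *small* otherwise. Note that $\Pr[|\xi_{j,r,\omega}|>x]\le P(\omega)/x$.

(i) *For all $a,i$, the average of $X_{a,i}(\omega_j)$ over $j$ is at most $\mathbb E_PX_{a,i}+\varepsilon/2$.* By Hoeffding's inequality, this fails with probability at most $2m\exp(-\ell\varepsilon^2/8)\le1/10$.

(ii) *For all $j$, $M_j-M'_j\ge h^{10}$.* The first time exceeds $q/h^{11}$ with probability at most $1/q$. The wait from the first time to the second is below $1/(qh^{11})$ with probability at most $1/q$. If neither happens, then

$$M_j-M_j'\ge h^{11}\Big(\frac1q-\frac1{q+1/q}\Big)\ge\frac{h^{11}}{2q^3}\ge h^{10}.$$

So (ii) fails with probability at most $2\ell/q=1/10$.

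(iii) *For all $j,r$, at most one $\xi_{j,r,\omega}$ is large.* This fails with probability at most $\ell h^{11}h^{-12}=\ell/h$.

(iv) *For all $j,r,a,v$, the small terms $\xi_{j,r,\omega}$ with $Y_a(\omega)=v$ have a sum of absolute value at most $h^9$.* The truncated terms are independent and symmetric, with total variance at most

$$\sum_\omega\int_0^{h^6}2x\,\frac{P(\omega)}x\,dx=2h^6.$$

By Chebyshev's inequality, (iv) fails with probability at most $2\ell m|\mathcal V|/h$.

The last two failure probabilities total less than $1/10$. All four events therefore hold with probability at least $7/10$.

STEP 3: OPTIMAL REPORTS. Assume the four events hold. The $j$-th summand of a report has expected value

$$\sigma_j\sum_{\omega:\,Y_a(\omega)=v_j}\xi_{j,r_j,\omega}.$$

By (iii) and (iv), this is at most $M_j+h^9$. If $v_j\ne Y_a(\omega_j)$, it is at most $M_j'+h^9\le M_j-h^{10}+h^9$. If $v_j=Y_a(\omega_j)$, the right index and sign make it at least $M_j-h^9$, since the top term is large by (ii).

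Some answer is correct under the empirical distribution of $\omega_1,\dots,\omega_\ell$. With that answer, $v_j=Y_a(\omega_j)$ is an admissible choice, and the expert can earn at least $\sum_jM_j-\ell h^9$. A report with $v_j\ne Y_a(\omega_j)$ for some $j$ earns at most $\sum_jM_j+\ell h^9-h^{10}$. This is smaller, because $h>2\ell$.

Every optimal report thus has $\sum_jY_a(\omega_j)\ge0$ in both coordinates. Undoing the rounding costs $\varepsilon/2$, and (i) costs another $\varepsilon/2$. Its label is therefore $\varepsilon$-correct. □

Once the menu is drawn, its payments can be rescaled to lie in $[0,1]$. The differences between expected payoffs may then be very small, and we make no claim about the strength of the incentives.

Combining the bounds gives the trade-off announced in the introduction.

**THEOREM 5.2.** *There are constants $c,C>0$ such that, whenever $s=\min\{m,\varepsilon^{-2}\}$ is sufficiently large,*

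$$\frac{c\,s}{\log^5s}\ \le\ \log N(m,\varepsilon)\ \le\ C\,s\log^2m .$$

PROOF. The lower bound is Corollary 4.1. If $s=m$, use the exact menu of size at most $4^m$. Otherwise $1/\varepsilon\le\sqrt m$, and Theorem 5.1 applies. □

## 6. OTHER QUESTIONNAIRES

Theorem 4.1 applies well beyond a single menu. In this section the question, the tolerance and the prior are those of that theorem.

### 6.1 Dynamic questionnaires

Lambert and Shoham suggest studying questionnaires in which later questions depend on earlier responses. Consider a finite tree of menus, in which the expert gives the first optimal report at each node and the principal infers an answer from the leaf.

The beliefs leading to a leaf form an intersection of convex sets, so the leaves define a log-concave response rule. If the inferred answer is $\varepsilon_d$-correct with probability at least $2/3$, the tree has $\exp(\Omega(2^d/d))$ leaves. This holds even though we have granted that the expert never misreports in order to influence later questions.

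### 6.2 Noisy experts

Suppose the expert chooses $b$ with probability proportional to $\exp(\lambda\,\mathbb E_P\Pi(b,\omega))$, for a fixed $\lambda>0$. The logarithm of this probability is a linear function of $P$ minus a convex one. The rule is log-concave, so the same bounds on size and information apply.

### 6.3 Real-valued reports

Suppose reports range over the unit ball of $\mathbb R^p$, and the payoff is $\lambda$-Lipschitz in the report for each outcome. Suppose also that, for every $P$, each report within $\gamma>0$ of the best expected payoff has an $\varepsilon_d$-correct label.

Restricting the reports to a $(\gamma/\lambda)$-net gives a successful menu of size at most $(1+2\lambda/\gamma)^p$. Hence

$$p\,\log(1+2\lambda/\gamma)\ge c\,2^d/d .$$

Under these assumptions, a constant number of real parameters can suffice only if $\gamma/\lambda$ is nearly exponentially small in the number of answers.

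## 7. CONCLUSION AND FUTURE WORK

We measured the cost of replacing a question by an implementable one that implies it. With one inequality per answer there is no cost. With two, the worst-case number of choices for random menus is exponential in $\min\{m,\varepsilon^{-2}\}$, up to factors polylogarithmic in $m$ in the exponent.

We have not optimized the logarithmic factors or the constants, which are large. It would be interesting to know whether deterministic menus can match Theorem 5.1 when the number of outcomes is exponential. Our lower bound also relies on overlapping answers. For questions whose convex answers already tile the simplex, a lower bound would have to use a property of payoffs beyond the convexity of the reports' cells.
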